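\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\h}{\mathbf h}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Does Score Matching for Point Processes Need the Observation Window?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted score matching fits a temporal point process without integrating its intensity. Cao, Meng, Ke and Zhou proved consistency and an error bound for it, assuming that all $M$ sequences are observed on one known window $[0,T]$. They name this assumption as the limitation of the method. We remove it, by constructing an integration-free estimator that remains valid when every sequence has its own unknown endpoint. In a regular $r$-parameter model its error is of order $\sqrt{(r+\log(1/\delta))/M}$ with probability $1-\delta$, whereas their known-window bound is of order $\delta^{-1}\sqrt{r/M}$. For linear and nonlinear Hawkes processes, the unknown endpoints require no additional identifiability assumption. We also construct an optimal weight function. It attains the exact local minimax risk among all estimators, including those that integrate the intensity.
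\end{abstract}

\section{Introduction}

Temporal point processes, such as Poisson and Hawkes processes, describe random event times through an intensity function. Their log-likelihood contains the integral of the intensity, which often has to be computed numerically. Score matching \cite{hyvarinen} avoids this integral, and was brought to point processes in \cite{sahani,zhang,li}.

Cao, Meng, Ke and Zhou \cite{cao} showed that those objectives omit boundary terms, and repaired them with a weight function that vanishes at the boundary. Their main statistical results concern the autoregressive weighted score matching (AWSM) estimator of an $r$-parameter Hawkes process, computed from $M$ independent sequences on $[0,T]$. The estimator is consistent (their Theorem 5.1). If its objective is quadratically separated, its error is of order $\delta^{-1}\sqrt{r/M}$ with probability $1-\delta$ (their Theorem 5.4). They optimize one factor of the constant over the weight (their Theorem 5.5) and leave the full optimization open. Cao, Zhang and Zhou \cite{cao2} later extended the method to spatio-temporal processes on a fixed domain. Davis and Kresin \cite{davis} obtained rates and efficiency comparisons for compensator-based estimating equations on one long Hawkes trajectory.

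These results take the observation window as given. In many datasets it is not recorded and varies between sequences: a customer's file lists the purchases, but not the day on which the customer left. Section 7 of \cite{cao} singles out this problem, since a valid AWSM weight must know $T$. The two workarounds offered there, approximating $T$ and truncating the sequences, come without guarantees.

The difficulty is not specific to score matching. Each sequence brings a new unknown endpoint, as in the problem of Neyman and Scott \cite{neyman}, and maximum likelihood is inconsistent too. For a Poisson process one can eliminate the endpoint by conditioning on the last event; see \cite{baldin} for the spatial version of this idea. For a Hawkes process that does not work, because the probability of seeing no further event depends jointly on the endpoint and on all earlier events.

Our starting point is that an observed event shows the window to be still open at that time. We use each event in turn as the endpoint for the events before it, form the score matching equation on that shorter window, and divide it by the model intensity at the event. The division cancels exactly the bias caused by ending a window at an event. We call the method window-free score matching (WFSM).

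Several ingredients are borrowed. Inverse-intensity weighting is due to Stoyan and Grabarnik \cite{stoyan}; see also \cite{kresin}. The equation on each short window is a multi-event form of the martingale Stein operator of Fern\'andez et al.\ \cite{fernandez}, who also pair it with a kernel. Minimizing a norm of Stein moments follows \cite{barp}, and reweighting them by a regularized covariance follows \cite{carrasco}. The link between nuisance-free estimating functions and efficient scores is classical \cite{amari}. To our knowledge, the nested identity, the proof that it captures all the available information, and the identifiability of Hawkes processes from unknown windows are new.

Our contributions are as follows.
\textbf{(1)} We show that varying windows can bias AWSM whatever its weight, and we give an identity that holds on all windows at once.
\textbf{(2)} We characterize identifiability under unknown windows. For Hawkes processes the condition reduces to the one used in \cite{cao} for a known window.
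\textbf{(3)} We prove consistency and an error bound of order $\sqrt{(r+\log(1/\delta))/M}$, uniformly over the unknown windows. The separation of the objective is proved rather than assumed, and no smoothness in time is needed.
\textbf{(4)} We construct an optimal weight and prove a matching lower bound, with the exact constant, for all estimators.

\section{Preliminaries}

We introduce the model, the observation scheme and AWSM.

\subsection{Poisson Process and Hawkes Process}

Fix an upper bound $\tau<\infty$ for all windows. It is used only in the analysis. A \emph{sequence} is a tuple $x=(t_1,\dots,t_n)$ with $n\ge0$ and $0\le t_1\le\dots\le t_n\le\tau$. We write $|x|=n$, $t_0=0$, $t_x=t_n$ and $x_{1:j}=(t_1,\dots,t_j)$. The sequence $x$ followed by $t$ is $(x,t)$. The symbol $dx$ and the words ``almost every'' refer to Lebesgue measure on each simplex, with unit mass at the empty sequence $\emptyset$. A function has \emph{polynomial growth} if its norm is at most $C(1+|x|)^C$ for some $C$.

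A model is a family of measurable conditional intensities $\lambda_\theta(t|x)$, $t\ge t_x$, with $\theta\in\Theta\subset\R^r$. Define
\[
G_\theta(t|x)=\mathbf 1\{t\ge t_x\}\exp\Big(-\int_{t_x}^t\lambda_\theta(s|x)\,ds\Big),\qquad
p_\theta(\emptyset)=1,\qquad p_\theta(x,t)=p_\theta(x)G_\theta(t|x)\lambda_\theta(t|x).
\]
Thus $p_\theta(x)$ is the density of the first $|x|$ events. The sequence $X_t$ of all events in $[0,t]$ has density $p_\theta(x)G_\theta(t|x)$.

The process is Poisson if $\lambda_\theta(t|x)$ does not depend on $x$. It is a Hawkes process with link $\varphi$ if
\begin{equation}\label{eq:hawkes}
\lambda_\theta(t|x)=\varphi\Big(\mu_\theta(t)+\sum_{j\le|x|}g_\theta(t-t_j)\Big).
\end{equation}
The model analyzed in \cite{cao} is the linear one, $\varphi(u)=u$. The following assumption is in force throughout.

\begin{assumption}\label{a:basic}
The set $\Theta$ is compact and contains the true parameter $\theta^*$. There are $B\ge1$ and a finite nondecreasing function $\omega$ with $\omega(0+)=0$ such that
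\[
B^{-1}\le\lambda_\theta(t|x)\le B(1+|x|),\qquad
|\lambda_\theta(t|x)-\lambda_{\theta'}(t|x)|\le(1+|x|)^B\,\omega(\|\theta-\theta'\|).
\]
\end{assumption}

We call the model \emph{Lipschitz} if one can take $\omega(u)=Bu$.

\subsection{Observation Windows}

An observation is $\T=X_T=(t_1,\dots,t_N)$. The endpoint $T\in[0,\tau]$ is independent of the process and is \emph{not observed}. If $T$ has law $Q$, we put $\bar Q(t)=Q([t,\tau])$. The law $P_{\theta,Q}$ of $\T$ then has density
\[
f_{\theta,Q}(x)=p_\theta(x)\int G_\theta(t|x)\,Q(dt).
\]
The $n$-th event is observed exactly when $T\ge t_n$. For nonnegative or integrable $F$ this gives the compensation formula
\begin{equation}\label{eq:comp}
\E_{\theta,Q}\sum_{n=1}^NF(\T_{1:n})=\int_{x\ne\emptyset}F(x)\bar Q(t_x)p_\theta(x)\,dx
=\int_0^\tau\bar Q(t)\,\E_\theta\big[F(X_t,t)\lambda_\theta(t|X_t)\big]dt .
\end{equation}

The data are independent sequences $\T^{(1)},\dots,\T^{(M)}$, with lengths $N_m$ and endpoints $T_m$. Each $T_m$ may have its own law, and $Q_M$ denotes the average of these laws. In particular the $T_m$ may be arbitrary unknown numbers, in which case $Q_M$ is their empirical distribution. The setting of \cite{cao} is $Q_M=\delta_T$ with $T$ known.

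\subsection{Autoregressive Weighted Score Matching}

For an intensity that is smooth in time, the conditional score is $\psi_\theta(t|x)=\partial_t\log\lambda_\theta(t|x)-\lambda_\theta(t|x)$. AWSM on the window $[0,\tau]$ uses weights $w_n(t_1,\dots,t_n)\ge0$ that vanish at $t_n=t_{n-1}$ and at $t_n=\tau$. It minimizes the empirical version of
\[
\mathcal J_{\rm AWSM}(\theta)=\E\sum_{n=1}^N\Big[\frac12\psi_\theta^2\,w_n+\frac{\partial}{\partial t_n}(\psi_\theta w_n)\Big],
\qquad \psi_\theta=\psi_\theta(t_n|\T_{1:n-1}).
\]

\section{Score Matching with Unknown Windows}\label{sec:method}

We first compute the bias that varying windows cause, and then construct an objective that is free of it.

\subsection{Failure of Autoregressive Weighted Score Matching}

\begin{proposition}\label{p:fail}
Let $\bar Q$ be positive and continuously differentiable on $[0,\tau]$, and put $q=-\bar Q'/\bar Q$. Suppose that $\psi_\theta$ and $w_n$ are Lipschitz in $t_n$, and that they and their $t_n$-derivatives have polynomial growth. Under $P_{\theta^*,Q}$,
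\[
\mathcal J_{\rm AWSM}(\theta)=\frac12\,\E\sum_{n=1}^N\big(\psi_\theta-\psi_{\theta^*}+q(t_n)\big)^2w_n+\mathrm{const}.
\]
\end{proposition}

So AWSM fits $\psi_{\theta^*}-q$ instead of $\psi_{\theta^*}$. For example, take a Poisson process with constant rate $\theta$, and let $\bar Q(t)=e^{-qt}$. Then $\psi_\theta=-\theta$, and every nonzero weight leads to the minimizer $\theta^*+q$.

Maximum likelihood also fails in this example. Maximizing over the endpoints puts each $T_m$ at the last event of its sequence. Since $\theta^*\E t_N=\E(N-1)_+$, the estimated rate converges to $\E N/\E t_N=\theta^*\E N/\E(N-1)_+>\theta^*$.

\subsection{Window-Free Score Matching}

Let $\HH$ be a separable real Hilbert space, possibly of finite dimension. A \emph{weight function} $\h=(h_j)_{j\ge1}$ consists of measurable maps $h_j(t_1,\dots,t_j;t)\in\HH$, where $t\ge t_j$ is a trial endpoint. It is \emph{valid} if each $h_j$ has a derivative $h_j'=\partial h_j/\partial t_j$ that is continuous in $t_j$, and
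\begin{equation}\label{eq:valid}
h_j\big|_{t_j=t_{j-1}}=0,\qquad \|h_j'\|\le j^{-2}.
\end{equation}
All weights below are valid. For $x=(t_1,\dots,t_k)$ and $t\ge t_k$, define
\begin{align}
Z_\theta(x,t)&=\sum_{j=1}^k\Big[\frac{h_j'(x_{1:j};t)}{\lambda_\theta(t_j|x_{1:j-1})}-h_j(x_{1:j};t)\Big]-h_{k+1}(x,t;t),\label{eq:Z}\\
\Psi_\theta(\T)&=\sum_{n=1}^N\frac{Z_\theta(\T_{1:n-1},t_n)}{\lambda_\theta(t_n|\T_{1:n-1})}.\label{eq:Psi}
\end{align}

The function $Z_\theta(\cdot,t)$ is a score matching equation on $[0,t]$. Indeed, for a smooth intensity the bracket in \eqref{eq:Z} equals $\partial_{t_j}u+\psi_\theta u$ with $u=h_j/\lambda_\theta$. The choice $u=w_j\nabla_\theta\psi_\theta$ gives the gradient of the AWSM objective on $[0,t]$. The last term of \eqref{eq:Z} allows weights that do not vanish at the right endpoint. The outer sum \eqref{eq:Psi} removes the window.

\begin{theorem}\label{t:identity}
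For every $\theta\in\Theta$ and every $T\in[0,\tau]$, we have $\E_\theta\Psi_\theta(X_T)=0$.
\end{theorem}

The population objective and the WFSM estimator are
\begin{equation}\label{eq:est}
\mathcal L_Q(\theta)=\big\|\E_{\theta^*,Q}\Psi_\theta\big\|^2,\qquad
\hat\Psi(\theta)=\frac1M\sum_{m=1}^M\Psi_\theta(\T^{(m)}),\qquad
\hat\theta\in\argmin_{\theta\in\Theta}\|\hat\Psi(\theta)\|^2 ,
\end{equation}
where $\hat\theta$ is any measurable minimizer. No endpoint appears in $\hat\Psi$, and the model enters only through its intensity at the observed events.

To lose no information, the weight has to be rich enough. We call $\h$ \emph{complete} if the only integrable real function $F$ on sequences of length at least two with
\[
\sum_{j\ge1}\int F(t_1,\dots,t_j,t)\,h_j'(t_1,\dots,t_j;t)\,dt_1\cdots dt_j\,dt=0
\]
is $F=0$ almost everywhere. One explicit weight works for all models. Let $\HH_j$ be the reproducing kernel Hilbert space of $\kappa(z,z')=e^{-\|z-z'\|^2/2}$ on $\R^{j+1}$, let $\HH=\bigoplus_j\HH_j$, and put
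\begin{equation}\label{eq:gauss}
h_j(t_1,\dots,t_j;t)=j^{-2}\big[\kappa\big((t_1,\dots,t_{j-1},t_j,t),\cdot\big)-\kappa\big((t_1,\dots,t_{j-1},t_{j-1},t),\cdot\big)\big]\in\HH_j .
\end{equation}

\begin{proposition}\label{p:gauss}
The weight \eqref{eq:gauss} is valid and complete.
\end{proposition}

With this weight, $\|\hat\Psi(\theta)\|^2$ is a finite sum of values and derivatives of $\kappa$, multiplied by reciprocal intensities. It involves no integration.

\section{Identifiability with Unknown Windows}\label{sec:ident}

We determine when $\mathcal L_Q$ identifies $\theta^*$, first for general intensities and then for Hawkes processes.

\subsection{General Intensities}

Fix $\tau_0\in(0,\tau]$, a time that a positive fraction of the windows will be required to reach. The estimator does not use it. A function on nonempty sequences is \emph{history-free} if, for some function $c$, it equals $c(t_x)$ for almost every $x$ with $t_x\le\tau_0$.

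\begin{assumption}\label{a:ident}
If $p_\theta/p_{\theta^*}$ is history-free, then $\theta=\theta^*$.
\end{assumption}

\begin{theorem}\label{t:unique}
(a) Let Assumption \ref{a:ident} hold, let $\h$ be complete, and let $\bar Q(\tau_0)>0$. Then $\theta^*$ is the unique minimizer of $\mathcal L_Q$.

(b) Conversely, suppose that $p_\theta/p_{\theta^*}$ is history-free, and that $\lambda_\theta(\cdot|\emptyset)$ and $\lambda_{\theta^*}(\cdot|\emptyset)$ have bounded variation. Then $P_{\theta,Q}=P_{\theta^*,Q'}$ for some $Q,Q'$ with $\bar Q(\tau_0)>0$ and $\bar Q'(\tau_0)>0$.
\end{theorem}

Part (b) shows that no method can dispense with Assumption \ref{a:ident}. For rates we use its local version.

\begin{assumption}\label{a:local}
The set $\Theta$ contains an open ball around $\theta^*$ on which $\lambda_\theta(t|x)$ has two continuous $\theta$-derivatives, both bounded by $B(1+|x|)^B$. If $v^\top\nabla_\theta\log p_{\theta^*}$ is history-free, then $v=0$.
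\end{assumption}

\begin{theorem}\label{t:sep}
Let Assumptions \ref{a:ident} and \ref{a:local} hold, let $\h$ be complete, and let $\rho>0$. There is $C_\h>0$ such that
\[
\big\|\E_{\theta_0,Q}\Psi_\theta\big\|^2\ge C_\h\|\theta-\theta_0\|^2
\]
for all $\theta\in\Theta$, all $Q$ with $\bar Q(\tau_0)\ge\rho$, and all $\theta_0$ in a neighborhood of $\theta^*$. In particular, $\mathcal L_Q(\theta)\ge C_\h\|\theta-\theta^*\|^2$.
\end{theorem}

\subsection{Hawkes Processes}

For Hawkes processes, both assumptions follow from conditions that are already needed when the window $[0,\tau_0]$ is known.

\begin{proposition}\label{p:hawkes}
In \eqref{eq:hawkes}, let $\varphi$ have two bounded continuous derivatives, with $\varphi'>0$. Let $\mu_\theta(t)$ and $g_\theta(t)$ be continuous on the compact set $\Theta\times[0,\tau]$, and let the intensity be bounded away from zero. Then Assumption \ref{a:basic} holds. Moreover:

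(a) Assumption \ref{a:ident} holds if $(\mu_\theta,g_\theta)=(\mu_{\theta^*},g_{\theta^*})$ on $[0,\tau_0]$ implies $\theta=\theta^*$.

(b) Suppose that $\theta^*$ is interior and that, near $\theta^*$, $\mu$ and $g$ have two $\theta$-derivatives that are continuous in $(\theta,t)$. Then Assumption \ref{a:local} holds if $v^\top\nabla_\theta\mu_{\theta^*}=v^\top\nabla_\theta g_{\theta^*}=0$ on $[0,\tau_0]$ implies $v=0$.
\end{proposition}

The condition in (a) is Assumption C.3 of \cite{cao}. The condition in (b) holds whenever the ordinary Fisher information on $[0,\tau_0]$ is nonsingular. Poisson processes are included as the case $g=0$.

\section{Theoretical Analysis}\label{sec:theory}

This section gives the counterparts, for unknown windows, of Theorems 5.1, 5.4 and 5.5 of \cite{cao}.

\subsection{Asymptotic Property}

\begin{theorem}\label{t:cons}
Let Assumption \ref{a:ident} hold and let $\h$ be complete. If $\liminf_M\bar Q_M(\tau_0)>0$, then $\hat\theta\xrightarrow{p}\theta^*$ as $M\to\infty$.
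\end{theorem}

\subsection{Non-asymptotic Error Bound}

\begin{theorem}\label{t:bound}
Let the model be Lipschitz. There is a constant $C$, depending only on $B$, $\tau$ and the diameter of $\Theta$, such that for all $M\ge1$, all $\delta\in(0,1)$ and all windows,
\begin{equation}\label{eq:lossbound}
\Pr\Big[\mathcal L_{Q_M}(\hat\theta)\le C\,\frac{r+\log(1/\delta)}{M}\Big]\ge1-\delta .
\end{equation}
If also the hypotheses of Theorem \ref{t:sep} hold and $\bar Q_M(\tau_0)\ge\rho$, then
\begin{equation}\label{eq:main}
\Pr\Bigg[\|\hat\theta-\theta^*\|\le\sqrt{\frac{C}{C_\h}\cdot\frac{r+\log(1/\delta)}{M}}\Bigg]\ge1-\delta .
\end{equation}
\end{theorem}

The windows enter \eqref{eq:main} only through $\rho$. They need no positive lower bound and no limiting distribution. In a nonregular model one may assume, as \cite{cao} does for the AWSM objective, a separation $\mathcal L_{Q_M}(\theta)\ge C_\h\|\theta-\theta^*\|^\alpha$. Then \eqref{eq:lossbound} gives the rate $\{(r+\log(1/\delta))/M\}^{1/\alpha}$.

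\subsection{Optimal Weight Function}

We first define the benchmark. Let $S_t=\nabla_\theta\log\{p_\theta(X_t)G_\theta(t|X_t)\}|_{\theta=\theta^*}$ be the likelihood score for the known window $[0,t]$. Let $\U$ be the space of all real functions $U$ of polynomial growth such that $\E_{\theta^*}U(X_t)=0$ for every $t\in[0,\tau]$. Define the matrix $I(Q)$ by
\begin{equation}\label{eq:info}
v^\top I(Q)v=\sup_{U\in\U}\int\E_{\theta^*}\big[2U(X_t)\,v^\top S_t-U(X_t)^2\big]\,Q(dt).
\end{equation}
Equivalently, $I(Q)$ is the covariance of the orthogonal projection of $S_T$ onto the $L^2$-closure of $\{U(\T):U\in\U\}$.

Starting from a complete weight $\h$ and the estimate $\hat\theta$, put
\[
\hat D=-\nabla_\theta\hat\Psi(\hat\theta),\qquad
\hat\Sigma=\frac1M\sum_{m=1}^M\Psi_{\hat\theta}(\T^{(m)})\otimes\Psi_{\hat\theta}(\T^{(m)}),\qquad
\hat W=(\hat\Sigma+M^{-1/5})^{-1}.
\]
Here $\hat D$ maps $\R^r$ to $\HH$, and we write $\hat D^\top$ for its adjoint. Our optimal weight is the $\R^r$-valued function $\hat D^\top\hat W\h$. One Newton step on its estimating equation gives
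\begin{equation}\label{eq:onestep}
\tilde\theta=\hat\theta+(\hat D^\top\hat W\hat D)^{-1}\hat D^\top\hat W\,\hat\Psi(\hat\theta).
\end{equation}
We set $\tilde\theta=\hat\theta$ if the right side is undefined. For the weight \eqref{eq:gauss}, the Woodbury identity reduces this step to kernel evaluations and linear algebra with an $M\times M$ Gram matrix.

Let $\ell\ge0$ be a bounded continuous loss on $\R^r$ with convex, symmetric sublevel sets. For an estimator $\bar\theta$ based on $\T^{(1)},\dots,\T^{(M)}$, define
\[
\mathcal R_{M,\varepsilon}(\bar\theta)=\sup\ \E_{\theta;T_1,\dots,T_M}\,\ell\big(\sqrt M(\bar\theta-\theta)\big).
\]
The supremum is over $\|\theta-\theta^*\|\le\varepsilon$ and over deterministic endpoints with $\sup_t|\bar Q_M(t)-\bar Q(t)|\le\varepsilon$.

\begin{theorem}\label{t:opt}
Let the model be Lipschitz, let Assumptions \ref{a:ident} and \ref{a:local} hold, and let $\h$ be complete. Let $Q$ be any law on $[0,\tau]$ with $\bar Q(\tau_0)>0$. Then $I(Q)$ is positive definite. With $\xi\sim\mathcal N(0,I(Q)^{-1})$, the following hold.

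(a) If the endpoints are i.i.d.\ with law $Q$, then $\sqrt M(\tilde\theta-\theta^*)$ converges in distribution to $\xi$.

(b) For every sequence of estimators $\bar\theta$,
\[
\lim_{\varepsilon\downarrow0}\limsup_{M\to\infty}\mathcal R_{M,\varepsilon}(\tilde\theta)
=\E\,\ell(\xi)\le
\lim_{\varepsilon\downarrow0}\liminf_{M\to\infty}\mathcal R_{M,\varepsilon}(\bar\theta).
\]
\end{theorem}

The estimator $\tilde\theta$ does not depend on $Q$, and $Q$ need not have a density. Part (b) compares it with every estimator, so avoiding the intensity integral costs nothing asymptotically. For a Poisson process, the cost of not knowing the windows is exactly the last event of each sequence.

\begin{proposition}\label{p:poisson}
For a Poisson process satisfying Assumption \ref{a:local}, let $u=\nabla_\theta\log\lambda_{\theta^*}$. Then
\[
I(Q)=\E\sum_{n=1}^{N-1}u(t_n)u(t_n)^\top,\qquad\text{whereas}\qquad
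\E\,S_TS_T^\top=\E\sum_{n=1}^{N}u(t_n)u(t_n)^\top .
\]
\end{proposition}

\section{Limitations}

The windows must start at the origin of the process and be independent of the events. We treat unmarked processes whose intensity is bounded away from zero. The constant $C_\h$ comes from a compactness argument and is not explicit; only the asymptotic constant is determined. With the weight \eqref{eq:gauss}, one evaluation of the objective takes time quadratic in $M$. Finite-dimensional weights take linear time and still satisfy \eqref{eq:lossbound}, but their separation has to be checked for each model. We report no experiments.

\section{Conclusions}

Score matching equations can be combined so that the observation window drops out exactly. The resulting estimator evaluates the intensity only at the observed events and converges at the parametric rate, although each sequence carries its own unknown endpoint. With the optimal weight, its local minimax risk is the smallest possible.

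\appendix

\section{Proof of Results in Section \ref{sec:method}}

Positive constants $c,C$ may change from line to line.

\begin{lemma}\label{l:basic}
(i) $\E_\theta e^{c|X_\tau|}\le C$ for all $\theta$, where $c,C$ depend only on $B$ and $\tau$.

(ii) With $C$ depending only on $B$ and $\tau$,
\[
\|Z_\theta\|\le C,\qquad\|\Psi_\theta(x)\|\le C|x|,\qquad
\|\Psi_\theta(x)-\Psi_{\theta'}(x)\|\le C(1+|x|)^{B+1}\omega(\|\theta-\theta'\|).
\]

(iii) Let $\theta_k\to\theta$ and let $Q_k\to Q$ weakly. Let $F_k\to F$ pointwise, with values in a separable Hilbert space and with a common polynomial bound. Then $\E_{\theta_k,Q_k}F_k\to\E_{\theta,Q}F$.
\end{lemma}

\begin{proof}
(i) After $n$ events the hazard is at most $B(1+n)$. Hence $1+|X_\tau|$ is stochastically dominated by a Yule process of rate $B$ at time $\tau$, and $\Pr(|X_\tau|\ge k)\le(1-e^{-B\tau})^k$.

(ii) By \eqref{eq:valid}, $\|h_j\|\le t_j-t_{j-1}$ and $\sum_j\sup\|h_j'\|\le2$. So $\|Z_\theta\|\le2B+\tau$. The other bounds follow from $1/\lambda_\theta\le B$ and $|1/\lambda_\theta-1/\lambda_{\theta'}|\le B^2|\lambda_\theta-\lambda_{\theta'}|$.

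(iii) For fixed $x$, we have $p_{\theta_k}(x)\to p_\theta(x)$, and $G_{\theta_k}(\cdot|x)\to G_\theta(\cdot|x)$ uniformly. The function $G_\theta(\cdot|\emptyset)$ is continuous. For $x\ne\emptyset$, the only possible discontinuity of $G_\theta(\cdot|x)$ is $t_x$, which for almost every $x$ is not an atom of $Q$. Hence $f_{\theta_k,Q_k}\to f_{\theta,Q}$ almost everywhere, and in $L^1$ by Scheff\'e's lemma. By (i), the convergence also holds in $L^1$ with any polynomial weight. Dominated convergence, applied to $F_k-F$ under $P_{\theta,Q}$, completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p:fail}}

Put $A(x)=\bar Q(t_x)p_{\theta^*}(x)$. Its derivative in the last coordinate is $(\psi_{\theta^*}-q)A$. Apply \eqref{eq:comp} and integrate by parts in that coordinate. The boundary terms vanish with the weight, so
\[
\mathcal J_{\rm AWSM}(\theta)=\int_{x\ne\emptyset}\Big[\frac12\psi_\theta^2-\psi_\theta\big(\psi_{\theta^*}-q(t_x)\big)\Big]w_{|x|}(x)A(x)\,dx .
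\]
Completing the square gives the claim. \qed

\subsection{Proof of Theorem \ref{t:identity}}

Let $x_s$ be the restriction of $x$ to $[0,s]$. Each $h_j$ vanishes at $t_j=t_{j-1}$, so
\begin{equation}\label{eq:Zint}
Z_\theta(x,t)=\sum_{j\le|x|}\frac{h_j'(x_{1:j};t)}{\lambda_\theta(t_j|x_{1:j-1})}-\int_0^th'_{|x_s|+1}(x_s,s;t)\,ds .
\end{equation}
By \eqref{eq:comp} with $Q=\delta_t$, the two terms have the same mean at $x=X_t$. Thus
\begin{equation}\label{eq:Zmean}
\E_\theta Z_\theta(X_t,t)=0\quad\text{for every }t.
\end{equation}
A second use of \eqref{eq:comp}, with $F=Z_\theta/\lambda_\theta$, gives $\E_\theta\Psi_\theta(X_T)=\int_0^T\E_\theta Z_\theta(X_t,t)\,dt=0$. \qed

\subsection{Proof of Proposition \ref{p:gauss}}

The map $z\mapsto\kappa(z,\cdot)\in\HH_j$ is smooth, and $\|\partial_{z_j}\kappa(z,\cdot)\|^2=\partial_{z_j}\partial_{z_j'}\kappa(z,z')|_{z'=z}=1$. This gives \eqref{eq:valid}.

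Suppose that the sum in the definition of completeness vanishes. The spaces $\HH_j$ are orthogonal, so each term vanishes. Let $F_j$ be the restriction of $F$ to sequences of length $j+1$, extended by zero to $\R^{j+1}$. Evaluating the $j$-th term at $z'$ gives $\int F_j(z)\partial_{z_j}\kappa(z,z')\,dz=0$ for all $z'$. Taking Fourier transforms gives $\zeta_je^{-\|\zeta\|^2/2}\hat F_j(\zeta)=0$. Since $\hat F_j$ is continuous, it vanishes identically, and $F_j=0$. \qed

\section{Proof of Results in Section \ref{sec:ident}}

The next lemma says that a complete weight detects every function that depends on more than the last event time. It underlies both identifiability and optimality.

\begin{lemma}\label{l:complete}
Let $\h$ be complete. Let $L$ be a real function on nonempty sequences with $\int_0^\tau\E_\theta[(1+|X_t|)\,|L(X_t,t)|]\,dt<\infty$. If
\[
\int_0^\tau\E_\theta\big[L(X_t,t)Z_\theta(X_t,t)\big]dt=0,
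\]
then $L(x,t)=c(t)$ almost everywhere, for some function $c$.
\end{lemma}

\begin{proof}
We drop $\theta$. For almost every $t$, the function $\nu_t(x)=L(x,t)p(x)G(t|x)$ is the density of a finite signed measure on sequences in $[0,t]$. Let $A_t(y)$ be the integral of $\nu_t$ over all sequences that begin with $y$, including $y$ itself. For $t_y\le s\le t$ put
\[
R_t(s|y)=A_t(y)-\int_{t_y}^sA_t(y,u)\,du .
\]
Then $R_t(s|\cdot)$ is the density of the image of $\nu_t$ under $x\mapsto x_s$. In particular, $R_t(t|y)=\nu_t(y)$.

By \eqref{eq:Zint} and Fubini's theorem, the hypothesis reads
\[
\int_{t_y\le s\le t\le\tau}\Big[\frac{A_t(y,s)}{\lambda(s|y)}-R_t(s|y)\Big]h'_{|y|+1}(y,s;t)\,dy\,ds\,dt=0 .
\]
The bracket is integrable, with $L^1$ norm at most $\iint(B|x|+\tau)|\nu_t(x)|\,dx\,dt$. By completeness it vanishes almost everywhere.

So for almost every $(y,t)$, the absolutely continuous function $R_t(\cdot|y)$ solves $\partial_sR=-\lambda(s|y)R$, with value $A_t(y)$ at $s=t_y$. Therefore
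\[
R_t(s|y)=A_t(y)G(s|y)\ \text{ for all }s\in[t_y,t],\qquad
A_t(y,s)=A_t(y)G(s|y)\lambda(s|y)\ \text{ for almost every }s\in[t_y,t].
\]
Put $c(t)=A_t(\emptyset)$. Induction on $|y|$ gives $A_t(y)=c(t)p(y)$ almost everywhere. Hence $\nu_t(y)=R_t(t|y)=c(t)p(y)G(t|y)$, which is the claim.
\end{proof}

Under Assumption \ref{a:local}, the first two $\theta$-derivatives of $Z_\theta$, $\Psi_\theta$ and $\log(p_\theta G_\theta)$ have polynomial growth, uniformly on the ball. Put $D(\theta,Q)=-\E_{\theta,Q}\nabla_\theta\Psi_\theta$. It is continuous in $(\theta,Q)$ by Lemma \ref{l:basic}(iii).

\begin{lemma}\label{l:D}
Under Assumption \ref{a:local}, $\E_{\theta^*}S_t=0$ and $D(\theta^*,Q)=\E[\Psi_{\theta^*}(\T)S_T^\top]$. If $\h$ is complete and $\bar Q(\tau_0)>0$, then $D(\theta^*,Q)$ is injective.
\end{lemma}

\begin{proof}
Fix $t$, and let $F_\theta$ be any of $1$, $\Psi_\theta$ and $Z_\theta(\cdot,t)$. In each case $\E_\theta F_\theta(X_t)$ is constant in $\theta$. The map
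\[
K(\theta)=\E_\theta\big[\nabla_\theta F_\theta(X_t)+F_\theta(X_t)\,\nabla_\theta\log\{p_\theta(X_t)G_\theta(t|X_t)\}^\top\big]
\]
is continuous by Lemma \ref{l:basic}(iii). Apply the fundamental theorem of calculus to $F_\theta p_\theta G_\theta$ and integrate over $x$. Lemma \ref{l:basic}(i) justifies Fubini's theorem, and we get $\int_0^1K(\theta^*+sv)v\,ds=0$ for all small $v$. Hence $K(\theta^*)=0$. The cases $F_\theta=1$ and $F_\theta=\Psi_\theta$ give the first two claims.

Now apply \eqref{eq:comp} to $\nabla_\theta(Z_\theta/\lambda_\theta)$ and use the third case. At $\theta^*$ we obtain
\[
D(\theta^*,Q)=\int_0^\tau\bar Q(t)\,\E\big[Z\,\nabla_\theta\log\lambda(t|X_t)^\top-\nabla_\theta Z\big]dt
=\int_0^\tau\bar Q(t)\,\E\big[Z\,\nabla_\theta\log p(X_t,t)^\top\big]dt ,
\]
where $Z=Z_{\theta^*}(X_t,t)$. Suppose that $D(\theta^*,Q)v=0$. Lemma \ref{l:complete}, with $L(x,t)=\bar Q(t)v^\top\nabla_\theta\log p_{\theta^*}(x,t)$, shows that $v^\top\nabla_\theta\log p_{\theta^*}$ is history-free. So $v=0$.
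\end{proof}

\subsection{Proof of Theorem \ref{t:unique}}

(a) Theorem \ref{t:identity} gives $\mathcal L_Q(\theta^*)=0$. For any $\theta$, \eqref{eq:comp} gives
\[
\E_{\theta^*,Q}\Psi_\theta=\int_0^\tau\E_\theta\big[L(X_t,t)Z_\theta(X_t,t)\big]dt,\qquad
L(x,t)=\bar Q(t)\frac{p_{\theta^*}(x,t)}{p_\theta(x,t)} .
\]
The same computation bounds $\int_0^\tau\E_\theta[(1+|X_t|)L(X_t,t)]\,dt$ by $B\,\E_{\theta^*,Q}N^2<\infty$. If $\mathcal L_Q(\theta)=0$, Lemma \ref{l:complete} shows that $L$ depends only on $t$. Since $\bar Q>0$ on $[0,\tau_0]$, the ratio $p_\theta/p_{\theta^*}$ is history-free, and $\theta=\theta^*$.

(b) Let $p_\theta(x)=c(t_x)p_{\theta^*}(x)$ for almost every nonempty $x$ with $t_x\le\tau_0$. Sequences of length one show that $\log c$ agrees almost everywhere with a function of bounded variation. Write that function as $a-b$, with $a,b$ nonnegative, bounded and nondecreasing. There are laws $Q,Q'$ on $[0,\tau_0]$ with $\bar Q=e^{-a}$ and $\bar Q'=e^{-b}$ almost everywhere on $[0,\tau_0]$. Both have an atom at $\tau_0$.

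Then $\bar Q(t_x)p_\theta(x)=\bar Q'(t_x)p_{\theta^*}(x)$ almost everywhere. Call this function $A(x)$; it equals $1$ at $\emptyset$. Under both laws, the density of $\T$ is $A(x)-\int_{t_x}^\tau A(x,s)\,ds$. \qed

\subsection{Proof of Theorem \ref{t:sep}}

The set $\mathcal Q_\rho=\{Q:\bar Q(\tau_0)\ge\rho\}$ is weakly closed, and hence compact. If the claim fails, there are $\theta_{0,k}\to\theta^*$, $\theta_k\ne\theta_{0,k}$ and $Q_k\in\mathcal Q_\rho$ such that
\[
\|\E_{\theta_{0,k},Q_k}\Psi_{\theta_k}\|\big/\|\theta_k-\theta_{0,k}\|\to0 .
\]
Along a subsequence, $\theta_k\to\theta_\infty$, $Q_k\to Q\in\mathcal Q_\rho$, and the direction of $\theta_k-\theta_{0,k}$ tends to a unit vector $v$. Lemma \ref{l:basic}(iii) gives $\mathcal L_Q(\theta_\infty)=0$, so $\theta_\infty=\theta^*$ by Theorem \ref{t:unique}. Taylor's formula and Theorem \ref{t:identity} now give
\[
\E_{\theta_{0,k},Q_k}\Psi_{\theta_k}=-D(\theta_{0,k},Q_k)(\theta_k-\theta_{0,k})+O(\|\theta_k-\theta_{0,k}\|^2).
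\]
Hence $D(\theta^*,Q)v=0$, contrary to Lemma \ref{l:D}. \qed

\subsection{Proof of Proposition \ref{p:hawkes}}

The growth and continuity bounds in Assumptions \ref{a:basic} and \ref{a:local} follow from compactness and the chain rule.

(a) Suppose that $p_\theta(x)/p_{\theta^*}(x)=c(t_x)$ for almost every nonempty $x$ with $t_x\le\tau_0$. The left side is continuous on each closed simplex. Sequences of length one show that $c$ can be taken continuous. The identity then holds for every nonempty $x$ with $t_x\le\tau_0$, including sequences with ties.

Compare $x$ with $(x,t_x)$. They have the same last time, and $p_\theta(x,t_x)=p_\theta(x)\lambda_\theta(t_x|x)$. The factor $c$ cancels, leaving
\[
\lambda_\theta(t_x|x)=\lambda_{\theta^*}(t_x|x).
\]
Put $\Delta\mu=\mu_\theta-\mu_{\theta^*}$ and $\Delta g=g_\theta-g_{\theta^*}$. Since $\varphi$ is injective, the choices $x=(t)$ and $x=(s,t)$ give
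\begin{equation}\label{eq:two}
\Delta\mu(t)+\Delta g(0)=0,\qquad\Delta\mu(t)+\Delta g(0)+\Delta g(t-s)=0\qquad(0\le s\le t\le\tau_0).
\end{equation}
So $\Delta g=0$ on $[0,\tau_0]$, and then $\Delta\mu=0$ there. Thus $\theta=\theta^*$.

(b) The function $v^\top\nabla_\theta\log p_{\theta^*}$ is also continuous on each closed simplex. If it is history-free, the same comparison gives $v^\top\nabla_\theta\log\lambda_{\theta^*}(t_x|x)=0$. Since $\varphi'>0$, \eqref{eq:two} holds with $\Delta\mu=v^\top\nabla_\theta\mu_{\theta^*}$ and $\Delta g=v^\top\nabla_\theta g_{\theta^*}$. Both functions vanish on $[0,\tau_0]$, so $v=0$. \qed

\section{Proof of Results in Section \ref{sec:theory}}

By linearity, $\E\hat\Psi(\theta)=\E_{\theta^*,Q_M}\Psi_\theta$. Put $\Delta=\sup_{\theta\in\Theta}\|\hat\Psi(\theta)-\E\hat\Psi(\theta)\|$. Since $\E\hat\Psi(\theta^*)=0$,
\begin{equation}\label{eq:basicineq}
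\mathcal L_{Q_M}(\hat\theta)^{1/2}\le\|\hat\Psi(\hat\theta)\|+\Delta\le\|\hat\Psi(\theta^*)\|+\Delta\le2\Delta .
\end{equation}

\subsection{Proof of Theorem \ref{t:cons}}

For fixed $\theta$, independence and Lemma \ref{l:basic} give $\E\|\hat\Psi(\theta)-\E\hat\Psi(\theta)\|^2\le C/M$. Take an $\varepsilon$-net of $\Theta$ with $k_\varepsilon$ points. By Lemma \ref{l:basic}(ii), $\E\Delta\le C\omega(\varepsilon)+Ck_\varepsilon/\sqrt M$. Hence $\Delta\to0$ in probability.

For some $\rho>0$ and all large $M$, we have $Q_M\in\mathcal Q_\rho$. The map $(\theta,Q)\mapsto\mathcal L_Q(\theta)$ is continuous. By Theorem \ref{t:unique} it is positive on the compact set $\{\theta\in\Theta:\|\theta-\theta^*\|\ge\varepsilon\}\times\mathcal Q_\rho$, so it is bounded away from zero there. Now apply \eqref{eq:basicineq}. \qed

\subsection{Proof of Theorem \ref{t:bound}}

We first bound $\E\Delta$. Let $\sigma_m$ be independent random signs, and put $Y_\theta=M^{-1/2}\sum_m\sigma_m\Psi_\theta(\T^{(m)})$. Symmetrization gives $\E\Delta\le2M^{-1/2}\E\sup_\theta\|Y_\theta\|$. For fixed $a_m\in\HH$, Theorem 3.5 of \cite{pinelis} gives
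\[
\Pr\Big(\Big\|\sum_m\sigma_ma_m\Big\|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_m\|a_m\|^2}\Big).
\]
By Lemma \ref{l:basic}(ii), given the data, $\|Y_\theta-Y_{\theta'}\|$ is therefore sub-Gaussian with scale $\Gamma\|\theta-\theta'\|$, where $\Gamma^2=CM^{-1}\sum_m(1+N_m)^{2B+2}$. Let $d$ be the diameter of $\Theta$. For $\varepsilon\le d$, its $\varepsilon$-covering number is at most $(3d/\varepsilon)^r$. Dudley's chaining argument, applied to the norms of the increments, gives
\[
\E_\sigma\sup_\theta\|Y_\theta-Y_{\theta^*}\|\le C\Gamma\int_0^d\sqrt{r\log(3d/\varepsilon)}\,d\varepsilon\le C\Gamma\sqrt r .
\]
Both $\E\Gamma$ and $\E\|Y_{\theta^*}\|$ are bounded by Lemma \ref{l:basic}. Hence $\E\Delta\le C\sqrt{r/M}$.

For the deviations we use the martingale method of \cite{yurinskii}. Let $d_m$ be the Doob martingale differences of $M\Delta$ when the sequences are revealed one at a time. Replacing the $m$-th sequence by one of length $N_m'$ changes $M\Delta$ by at most $C(N_m+N_m')$. So $|d_m|\le C(1+N_m)$. The inequality $e^y\le1+y+y^2e^{|y|}$ and Lemma \ref{l:basic}(i) then give
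\[
\E\big[e^{sd_m}\,\big|\,\T^{(1)},\dots,\T^{(m-1)}\big]\le e^{Cs^2}\qquad(0\le s\le c).
\]
Put $u=\log(1/\delta)$. If $u\le M$, Chernoff's bound with $s=c\sqrt{u/M}$ yields $\Pr(\Delta>\E\Delta+C\sqrt{u/M})\le\delta$. With \eqref{eq:basicineq}, this proves \eqref{eq:lossbound}. If $u>M$, then \eqref{eq:lossbound} holds because $\mathcal L_{Q_M}\le C$ everywhere. Finally, \eqref{eq:main} follows from Theorem \ref{t:sep}. \qed

\subsection{Proof of Theorem \ref{t:opt}}

An omitted parameter is $\theta^*$. Let $\overline\U$ be the closure of $\U$ in $L^2(P_{\theta^*,Q})$. We describe this space in two ways, one for the upper bound and one for the lower bound.

For a real function $V$ on sequences, put
\[
b_V(t)=\E\big[\lambda(t|X_t)\{V(X_t,t)-V(X_t)\}\big].
\]
Write $V(X_t)-V(\emptyset)$ as the sum of its increments at the events and apply \eqref{eq:comp}. This gives
\begin{equation}\label{eq:dynkin}
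\E V(X_t)=V(\emptyset)+\int_0^tb_V(s)\,ds ,
\end{equation}
provided that $\int_0^t\E[\lambda(s|X_s)\{|V(X_s,s)|+|V(X_s)|\}]\,ds<\infty$. Polynomial growth suffices. In particular, every $U\in\U$ has $U(\emptyset)=0$ and $b_U=0$ almost everywhere.

\begin{lemma}\label{l:dense}
For every $Q$ and every complete $\h$, the functions $U_a=\langle a,\Psi_{\theta^*}\rangle$, $a\in\HH$, are dense in $\overline\U$.
\end{lemma}

\begin{proof}
They form a subspace of $\U$ by Theorem \ref{t:identity}. Let $V\in L^2(P_{\theta^*,Q})$ be orthogonal to all of them. We show that $V$ is orthogonal to $\U$.

By \eqref{eq:comp} and the Radon--Nikodym theorem, there is a function $L$ such that
\begin{equation}\label{eq:RN}
\E\Big[V(\T)\sum_{n=1}^N\frac{F(\T_{1:n})}{\lambda(t_n|\T_{1:n-1})}\Big]=\int_0^\tau\E\big[L(X_t,t)F(X_t,t)\big]dt
\end{equation}
for bounded $F$. For every $k\ge0$, we have $\int_0^\tau\E[(1+|X_t|)^k|L(X_t,t)|]\,dt\le B\,\E[|V|N^{k+1}]<\infty$. So \eqref{eq:RN} extends to $F$ of polynomial growth. Taking $F=\langle a,Z_{\theta^*}\rangle$ for all $a$ and applying Lemma \ref{l:complete}, we get $L(x,t)=c(t)$.

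Given $U\in\U$, take $F(x,t)=\lambda(t|x)\{U(x,t)-U(x)\}$. The sum in \eqref{eq:RN} telescopes to $U(\T)$. Therefore $\E[VU]=\int_0^\tau c(t)b_U(t)\,dt=0$.
\end{proof}

\begin{lemma}\label{l:nuis}
Suppose that $Q\ge\gamma\,\mathrm{Unif}[0,\tau]$ for some $\gamma>0$. Then $\overline\U$ is the orthogonal complement in $L^2(P_{\theta^*,Q})$ of the functions $\E[a(T)|\T]$, where $a$ ranges over bounded measurable functions.
\end{lemma}

\begin{proof}
A function $V$ lies in this complement exactly when $\E V(X_t)=0$ for $Q$-almost every $t$. So the complement contains $\overline\U$. For the reverse inclusion, we construct a bounded operator that fixes the complement and maps bounded functions into $\U$.

On $J=[t_x,t_x+(1+|x|)^{-1}]\cap[0,\tau]$ we have $G(t|x)\ge e^{-B}$. Either $J=[t_x,\tau]$ and $Q(J)=\bar Q(t_x)$, or $Q(J)\ge\gamma/\{\tau(1+|x|)\}$. In both cases,
\begin{equation}\label{eq:prefix}
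\bar Q(t_x)\,p(x)\le C(1+|x|)\,f_{\theta^*,Q}(x).
\end{equation}
In particular $f_{\theta^*,Q}>0$ almost everywhere, so any $V\in L^2(P_{\theta^*,Q})$ is determined almost everywhere. The Cauchy--Schwarz inequality and Lemma \ref{l:basic}(i) give
\begin{align*}
\big(\E[\lambda(t|X_t)|V(X_t,t)|]\big)^2&\le C\int_{t_x\le t}\frac{V(x,t)^2\,p(x,t)}{2+|x|}\,dx,\\
\big(\E[\lambda(t|X_t)|V(X_t)|]\big)^2&\le C\int_{t_x\le t}\frac{V(x)^2\,p(x)}{1+|x|}\,dx .
\end{align*}
Multiply by $\bar Q(t)$ and integrate over $t$. By \eqref{eq:prefix}, and by $\bar Q(t)\le\bar Q(t_x)$ in the second line, both results are at most $C\,\E V(\T)^2$. Consequently \eqref{eq:dynkin} holds for all $t<\tau$, and
\begin{equation}\label{eq:bV}
\int_0^\tau\bar Q(t)\,b_V(t)^2\,dt\le C\,\E V(\T)^2 .
\end{equation}

Define
\[
\Pi V(x)=V(x)-V(\emptyset)-\sum_{n\le|x|}\frac{b_V(t_n)}{\lambda(t_n|x_{1:n-1})}.
\]
At $x=X_t$, the sum equals $\int_0^tb_V$ plus a martingale with variance $\E\int_0^tb_V^2/\lambda$. Its second moment is therefore at most $(B+\tau)\int_0^tb_V^2$. Integrate this against $Q$, and use \eqref{eq:bV} together with $V(\emptyset)^2\le e^{B\tau}\E V(\T)^2$. It follows that $\Pi$ is bounded on $L^2(P_{\theta^*,Q})$.

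If $V$ is bounded, then so is $b_V$, and $\Pi V\in\U$ by \eqref{eq:comp} and \eqref{eq:dynkin}. If $V$ lies in the complement, then $\E V(X_t)=0$ for Lebesgue-almost every $t$. By \eqref{eq:dynkin}, $V(\emptyset)=0$ and $b_V=0$ almost everywhere, so $\Pi V=V$. Choosing bounded $V_k\to V$ in $L^2$ gives $V=\lim\Pi V_k\in\overline\U$.
\end{proof}

\paragraph{Step 1: the information in the weight.}
Let $D=D(\theta^*,Q)$ and $\Sigma=\E_{\theta^*,Q}[\Psi_{\theta^*}\otimes\Psi_{\theta^*}]$. For $\eta>0$ put $I_\eta=D^\top(\Sigma+\eta)^{-1}D$. By Lemma \ref{l:D}, $I_\eta$ is positive definite and
\[
v^\top I_\eta v=\sup_{a\in\HH}\big\{2\langle a,Dv\rangle-\langle a,(\Sigma+\eta)a\rangle\big\}
=\sup_{a\in\HH}\big\{\E[2U_a\,v^\top S_T-U_a^2]-\eta\|a\|^2\big\}.
\]
By Lemma \ref{l:dense}, $I_\eta\uparrow I(Q)$ as $\eta\downarrow0$. Hence $I(Q)$ is positive definite.

Let $\pi$ be the spectral measure of $\Sigma$ at the vector $Dv$. Since $\int(s+\eta)^{-1}\pi(ds)$ stays bounded, $\pi$ has no atom at zero. By monotone convergence, $\int s(s+\eta)^{-2}\pi(ds)$ has the same limit. Thus also
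\begin{equation}\label{eq:Veta}
D^\top(\Sigma+\eta)^{-1}\Sigma(\Sigma+\eta)^{-1}D\to I(Q)\qquad(\eta\downarrow0).
\end{equation}

\paragraph{Step 2: expansion of the estimator.}
Let the true parameters $\theta_M$ tend to $\theta^*$, and let $\sup_t|\bar Q_M(t)-\bar Q(t)|\to0$. Put $\eta=M^{-1/5}$ and
\[
D_M=D(\theta_M,Q_M),\quad\Sigma_M=\E_{\theta_M,Q_M}[\Psi_{\theta_M}\otimes\Psi_{\theta_M}],\quad
W_M=(\Sigma_M+\eta)^{-1},\quad H_M=D_M^\top W_MD_M .
\]
Lemma \ref{l:basic}(iii) gives $D_M\to D$ and $\Sigma_M\to\Sigma$ in Hilbert--Schmidt norm. For fixed $\eta_0>0$ and large $M$, we have $H_M\succeq D_M^\top(\Sigma_M+\eta_0)^{-1}D_M\to I_{\eta_0}$. By Step 1, for each $\gamma\in(0,1)$,
\begin{equation}\label{eq:HM}
H_M\succeq(1-\gamma)I(Q)\quad\text{for all large }M.
\end{equation}

The constant in \eqref{eq:lossbound} does not depend on the true parameter. With Theorem \ref{t:sep}, this gives $\hat\theta-\theta_M=O_p(M^{-1/2})$. The polynomial derivative bounds and Chebyshev's inequality then show that $\hat D-D_M$, $\hat\Sigma-\Sigma_M$ and $\hat\Psi(\theta_M)$ are all $O_p(M^{-1/2})$. Since $\|\hat W\|\le\eta^{-1}$ and $\|\hat W-W_M\|\le\eta^{-2}\|\hat\Sigma-\Sigma_M\|$,
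\[
\|\hat D^\top\hat W-D_M^\top W_M\|=o_p(1),\qquad \hat H:=\hat D^\top\hat W\hat D=H_M+o_p(1).
\]
By \eqref{eq:HM}, $\hat H^{-1}=O_p(1)$, and $\hat H^{-1}H_M$ tends to the identity in probability.

Taylor's formula gives $\hat\Psi(\hat\theta)=\hat\Psi(\theta_M)-\hat D(\hat\theta-\theta_M)+O_p(1/M)$. Substituting in \eqref{eq:onestep}, we obtain
\[
\sqrt M(\tilde\theta-\theta_M)=\hat H^{-1}H_M\,\frac1{\sqrt M}\sum_{m=1}^M\xi_m+o_p(1),\qquad
\xi_m=H_M^{-1}D_M^\top W_M\Psi_{\theta_M}(\T^{(m)}).
\]
The $\xi_m$ are independent. By Theorem \ref{t:identity}, each is centered, whatever its window. Their average covariance is
\[
\Omega_M=H_M^{-1}D_M^\top W_M\Sigma_MW_MD_MH_M^{-1}\preceq H_M^{-1}.
\]
Moreover, $M^{-2}\sum_m\E\|\xi_m\|^4\le CM^{-1}\eta^{-4}\to0$. By Lyapunov's theorem and \eqref{eq:HM}, every subsequence has a further subsequence along which $\Omega_M\to\Omega\preceq I(Q)^{-1}$ and $\sqrt M(\tilde\theta-\theta_M)$ converges in distribution to $\mathcal N(0,\Omega)$.

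\paragraph{Step 3: part (a) and the upper bound.}
If $\theta_M=\theta^*$ and $Q_M=Q$, then $\Omega_M\to I(Q)^{-1}$ by Step 1 and \eqref{eq:Veta}. This proves (a).

By Anderson's lemma \cite[Lemma 8.5]{vdv}, the mean of $\ell$ under $\mathcal N(0,\Omega)$ is nondecreasing in $\Omega$. So $\limsup\E\,\ell(\sqrt M(\tilde\theta-\theta_M))\le\E\,\ell(\xi)$ in Step 2, along any subsequence of sample sizes. Now choose $\varepsilon_k\downarrow0$, $M_k\to\infty$, and parameters and endpoints allowed in $\mathcal R_{M_k,\varepsilon_k}$ whose risks tend to the left side of (b). This shows that the left side is at most $\E\,\ell(\xi)$.

\paragraph{Step 4: the lower bound.}
We use two results from \cite{vdv}. By Lemma 7.6 there, a parametric model is differentiable in quadratic mean if its root density is continuously differentiable and its Fisher information is finite and continuous. By Theorem 8.11 there, if such a model has nonsingular information $J$ at $u=0$, then all estimators $\bar u$ based on $M$ i.i.d.\ observations satisfy
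\begin{equation}\label{eq:LAM}
\sup_{A\subset\R^r\text{ finite}}\ \liminf_{M\to\infty}\ \max_{z\in A}\ \E_{z/\sqrt M}\,\ell(\sqrt M\bar u-z)\ge\int\ell\,d\mathcal N(0,J^{-1}).
\end{equation}

Fix a small $\varepsilon>0$ and $0<\gamma<\varepsilon/2$. Put $Q'=(1-\gamma)Q+\gamma\,\mathrm{Unif}[0,\tau]$. For a bounded $a:[0,\tau]\to\R^r$ with $\int a\,dQ'=0$, consider the model
\[
u\mapsto P_{\theta^*+u,\,Q_u},\qquad dQ_u=(1-u^\top a)\,dQ',
\]
for $u$ near zero. For almost every $x$, its density is positive and continuously differentiable in $u$. The logarithmic derivative is a weighted average over $t$ of
\[
\nabla_\theta\log\{p_\theta(x)G_\theta(t|x)\}\big|_{\theta=\theta^*+u}-\frac{a(t)}{1-u^\top a(t)},
\]
so it has polynomial growth, uniformly in $u$. By Lemma \ref{l:basic}(iii), the Fisher information is continuous. The model is therefore differentiable in quadratic mean, with score $\E[S_T-a(T)|\T]$ at zero, where $T\sim Q'$. Call its information $J_a$.

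Under $Q'$, let $S^{\rm eff}$ be the coordinatewise projection of $S_T$ onto $\overline\U$. Its covariance is $I(Q')$. The difference $\E[S_T|\T]-S^{\rm eff}$ is orthogonal to $\overline\U$. By Lemma \ref{l:nuis}, it is an $L^2$-limit of functions $\E[a_k(T)|\T]$ with $a_k$ bounded. It has mean zero, so the $a_k$ can be centered. Hence $J_{a_k}\to I(Q')$, which is positive definite by Step 1.

Under $u=z/\sqrt M$, the endpoints are i.i.d.\ with law $Q_u$. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical tail function is uniformly within $\varepsilon$ of $\bar Q$ with probability tending to one. Condition on the endpoints. Since $\ell$ is bounded, the risk of $\bar u=\bar\theta-\theta^*$ in \eqref{eq:LAM} is at most $\mathcal R_{M,\varepsilon}(\bar\theta)+o(1)$. Letting $k\to\infty$ gives
\[
\liminf_{M\to\infty}\mathcal R_{M,\varepsilon}(\bar\theta)\ge\int\ell\,d\mathcal N\big(0,I(Q')^{-1}\big).
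\]

Finally, \eqref{eq:info} is a supremum of linear functionals of $Q$, so
\[
I(Q')\preceq(1-\gamma)I(Q)+\gamma I(\mathrm{Unif}[0,\tau]).
\]
Apply Anderson's lemma and let $\gamma\downarrow0$. We obtain $\liminf_M\mathcal R_{M,\varepsilon}(\bar\theta)\ge\E\,\ell(\xi)$, which is the inequality in (b). Taking $\bar\theta=\tilde\theta$ and using Step 3 gives the equality. \qed

\subsection{Proof of Proposition \ref{p:poisson}}

Write $\lambda=\lambda_{\theta^*}$. We have $S_T=\sum_{n\le N}u(t_n)-\int_0^Tu\lambda$, which gives the second formula. Put
\[
U(\T)=\sum_{n<N}u(t_n)-\int_0^{t_N}u\lambda ,\qquad U(\emptyset)=0 .
\]
Given $T$ and $t_N=s>0$, the earlier events form a Poisson process with intensity $\lambda$ on $[0,s)$. This law does not depend on $T$. Hence the coordinates of $U$ lie in $\U$, and
\[
\E\,UU^\top=\E\int_0^{t_N}uu^\top\lambda=\E\sum_{n<N}u(t_n)u(t_n)^\top .
\]

It remains to show that $U$ is the projection of $S_T$. Let $V\in\U$, and put $k(s)=\E[V(\T)\,|\,t_N=s,T]$, which does not depend on $T$. Since $V(\emptyset)=0$, for every $t$ we have
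\[
0=\E V(X_t)=\int_0^tk(s)\lambda(s)e^{-\int_s^t\lambda}\,ds .
\]
Multiplying by $e^{\int_0^t\lambda}$ and differentiating gives $k=0$ almost everywhere. The difference $S_T-U$ is a function of $(t_N,T)$, so it is orthogonal to $V$. \qed

\end{document}
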